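\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\thetah}{\widehat{\theta}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\title{Tight Bounds for Learning from Noise-Injected\\ Log-Concave Data and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General lower bounds for adversarial learning usually add an adversarial term to the error on clean data.
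We determine how far such decoupled bounds can be improved for estimating the mean of a known log-concave distribution on the line, from $n$ observations with a total variation budget $\beta$ each.
Let $\omega$ be the Hellinger modulus of the distribution.
For $1/n\le\beta\le\beta_0$, where $\beta_0$ is a universal constant, the minimax error is of order $\beta+\omega(\beta)/\sqrt{n\beta}$ against Gaussian noise and $\beta+\omega(n\beta^2)/(n\beta)$ against an unrestricted adversary.
In the worst case these exceed the decoupled bound by factors of order exactly $n^{1/6}$ and $n^{1/4}$.
For arbitrary independent noise, the modulus does not determine the rate.
Gaussian noise is least favorable, up to constants, for every symmetric concave density, but complex zeros of the moment generating function can make independent noise as harmful as an unrestricted adversary.
This yields two symmetric log-concave densities with bounded ratio and polynomially different minimax errors.
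\end{abstract}

\section{Introduction}

Noise injected into a training set can harm a learner in two ways.
It can move the data, which creates a bias.
It can also blur the rare observations that carry most of the information, which increases the variance.
For Gaussian data and a small budget only the first effect matters.

Xu, Bello and Honorio \cite{xbh} model noise injection by a budget $\beta$ on the total variation (TV) distance between the original and the observed distribution.
Their lower bound is Le Cam's bound for clean data plus a separate adversarial term.
They analyze Gaussian data, and leave open the case of Gaussian noise added to non-Gaussian data.
The general bound of Chen, Gao and Ren \cite{cgr} for Huber contamination is also decoupled: it is the larger of the clean minimax error and the TV modulus of continuity.

Related work falls into two groups.
For clean location estimation, the benchmark is the Hellinger modulus \cite{dl}.
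Compton and Valiant \cite{cv} study when it is attainable, and discuss the uniform distribution blurred by a Gaussian.
Wang and Gao \cite{wg} express it through dyadic quantiles for symmetric log-concave densities.
For corrupted data, Huber \cite{huber} constructs a finite-sample minimax location estimator from censored likelihood ratio tests, whose error is defined implicitly.
Vallinayagam, Pensia and Jog \cite{vpj} show that masking a rare event can raise the sample complexity of a binary test polynomially.
Liu and Gao \cite{lg} find rates that mix the sample size and the contamination level in nonparametric density estimation.
Mean-shift contamination \cite{kg,dikl} is additive, but it limits the fraction of shifted observations, whereas our noise may move all of them.

We ask how much a decoupled bound can miss, and whether the answer depends on the type of noise.
We obtain the following results.

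1. We find the minimax error under Gaussian noise of unknown mean and variance, up to universal constants, for every log-concave density on the line (Theorem~\ref{thm:G}).
This settles the question of \cite{xbh} for these location families.
We do the same for the whole TV ball (Theorem~\ref{thm:TV}).

2. For arbitrary independent noise, we turn complex zeros of the moment generating function into lower bounds (Theorem~\ref{thm:zero}).
We also prove that, for symmetric concave densities, no noise is worse than Gaussian noise by more than a constant factor (Theorem~\ref{thm:concave}).
Both behaviors occur among densities with bounded ratio (Lemma~\ref{lem:example}).

3. We show that the decoupled bound can be improved by a factor of order $n^{1/6}$ for Gaussian noise, by a factor of order $n^{1/4}$ for the other two adversaries, and by no more (Corollary~\ref{cor:gap}).

\section{A Brief Review of the Adversarial Minimax Risk and the Hellinger Modulus}

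Let $X\sim P$ have a known log-concave density $p$ on $\R$, taken to be upper semicontinuous.
We choose the unit of length so that $\max p=1$.
Write $F$ for the distribution function, $\Fb=1-F$, and $M(z)=\E e^{zX}$.
For a law $Q$, let $Q_t$ be its translate by $t$, and let $p_t(x)=p(x-t)$.
We consider three nested adversaries:
\begin{align*}
\gQ_\TV&=\{Q:\TV(Q,P)\le\beta\},\\
\gQ_\I&=\gQ_\TV\cap\{P*\nu:\nu\text{ is a probability measure}\},\\
\gQ_\G&=\gQ_\TV\cap\{P*\gN(b,v):b\in\R,\ v\ge0\}.
\end{align*}
The learner observes $Y_1,\dots,Y_n$ i.i.d.\ from $Q_\theta$ and estimates $\theta$, or equivalently the mean of $P_\theta$.
For $\bullet\in\{\G,\I,\TV\}$, the minimax error is
\[
R_\bullet=\inf\Big\{r:\text{ some estimator has }\sup_{\theta\in\R,\ Q\in\gQ_\bullet}\Pr\big[|\thetah-\theta|>r\big]\le\tfrac14\Big\}.
\]
Thus $R_\G\le R_\I\le R_\TV$.
By Markov's inequality, our lower bounds also apply to the expected error used in \cite{xbh}.
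Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.
The small universal constant $\beta_0>0$ is chosen after all the others.

Let $H^2(Q,Q')=\frac12\int(\sqrt{dQ}-\sqrt{dQ'})^2$, and define
\[
D(t)=H^2(P,P_t),\qquad \omega(u)=\max\{t\in[0,\tfrac12]:D(t)\le u\}.
\]
By continuity, $D(\omega(u))=\min\{u,D(1/2)\}$.
The following elementary facts are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:basic}
Let $x_0$ be a mode of $p$.
\begin{enumerate}
\item[(a)] In the interior of the support, $p/\Fb$ is nondecreasing and $p/F$ is nonincreasing. Also $p\ge\Fb$ on $[x_0,\infty)$.
\item[(b)] $D$ is even and nondecreasing on $[0,\infty)$, and $D(t)\le\TV(P,P_t)\le|t|$.
\item[(c)] Let $0<L\le1/2$. Then $D(L)\gtrsim L^2$, $D(t)\le2(t/L)D(L)$ for $0\le t\le L$, and $D(t)\le4(t/L)^2D(L)$ for $t\ge L$.
\item[(d)] For $0<u\le u'$, we have $\min\{u,1/2\}\le\omega(u)\lesssim\sqrt u$ and $\omega(u')\le2(u'/u)\,\omega(u)$.
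\item[(e)] If $\xi\sim\nu$ and $\TV(P*\nu,P)\le\beta$, then $|\E e^{it\xi}-1|\le4\beta$ for $|t|\le1/2$.
\end{enumerate}
\end{proposition}

We use Le Cam's bound in the following form, which follows from $\TV(Q^n,Q'^n)^2\le2nH^2(Q,Q')$.

\begin{lemma}[Le Cam; see \cite{tsy}]\label{lem:lecam}
If $Q,Q'\in\gQ_\bullet$ and $H^2(Q_\theta,Q'_{\theta'})\le1/(10n)$, then $R_\bullet\ge|\theta-\theta'|/2$.
\end{lemma}

Applying it first with $Q=Q'=P$ and then with $Q=P_\beta$, $Q'=P_{-\beta}$ gives the \emph{decoupled bound}
\begin{equation}\label{eq:dec}
R_\G\gtrsim\omega(1/n)+\beta .
\end{equation}
This is the clean error plus the TV modulus, as in \cite{cgr}.

\section{On the Statistical Limits of Noise Injection}

We need two lemmas.
The first says that the budget spent by centered noise is controlled by the \emph{squared} Hellinger distance.

\begin{lemma}[Cost of centered noise]\label{lem:cost}
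Let $\xi\sim\nu$ have mean zero, and let $0<L\le1/2$. Then
\[
\TV(P*\nu,P)\lesssim D(L)\left(\frac{\E|\xi|}{L}+\frac{\E\xi^2}{L^2}\right).
\]
\end{lemma}

\begin{proof}
For $0<w\le1/2$ and $t>0$, let $T=\int\big((1-w)p+wp_t-p_{wt}\big)_+$.
This is $\TV(P*\nu,P)$ for $\nu=(1-w)\delta_{-wt}+w\delta_{(1-w)t}$.

Suppose first that $t\le1/2$, and let $B=\{p_t<p/e\}$.
Note that $P(B)\lesssim D(t)$.
At a point outside $B$ with $p>0$, put $r=p_t/p\ge1/e$.
Log-concavity gives $p_{wt}\ge pr^w\ge p(1+w\log r)$, so the integrand is at most
\[
wp\,(r-1-\log r)\lesssim w(\sqrt{p_t}-\sqrt p)^2 .
\]
The last expression also bounds the integrand where $p=0$.
Hence $B^c$ contributes $O(wD(t))$.

Assume $P(B)>0$.
We have $P(B)<1$, because $(1-1/e)P(B)\le\TV(P,P_t)\le1/2$.
Since $p_t/p$ is nondecreasing on $\{p>0\}$, the set $B$ agrees up to a null set with $\{p>0\}\cap(-\infty,b)$, for some $b$ in the interior of the support.
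Let $p^\uparrow(x)=\sup_{y\le x}p(y)$.
On $B$ the integrand is at most $(p(x)-p(x-wt))_+\le p^\uparrow(x)-p^\uparrow(x-wt)$, by unimodality.
So $B$ contributes at most $wt\,p^\uparrow(b)$.

We claim that $t\,p^\uparrow(b)\lesssim P(B)$.
This is clear if $P(B)\ge1/2$.
Otherwise $p(b)\ge p^\uparrow(b)/2$, since $p(b)=p^\uparrow(b)$ for $b\le x_0$ and $p(b)\ge\Fb(b)\ge1/2$ for $b>x_0$.
Upper semicontinuity gives $p(b-t)\ge p(b)/e$.
Thus $p\ge p(b)/e$ on $[b-t,b]$, which proves the claim.
We conclude that $T\lesssim wD(t)$ for $t\le1/2$.

For $t>1/2$ we have $T\le w+wt\lesssim wt^2$.
In both cases, Proposition~\ref{prop:basic}(c) gives $T\lesssim wD(L)(t/L+t^2/L^2)$.
The two-point law above has $\E|\xi|\ge wt$ and $\E\xi^2\ge wt^2/2$, so the lemma holds for it.
Reflecting $P$ leaves $D$ unchanged, so it also holds for the reflected two-point law.
Every centered law is a mixture of centered laws with at most two atoms \cite[Ch.~14]{kal}, and $\TV$ is convex.
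\end{proof}

The second lemma locates the information among the dyadic quantiles.
It is a one-sided version of one half of \cite[Proposition~1]{wg}, and our estimators weight the dyadic levels as that paper does.
Define
\[
u_j=2^{-j},\qquad \Fb(x_j)=u_j,\qquad h_j=\frac{p(x_j)}{u_j}\quad(j\ge1),\qquad S=\sum_{j=2}^Ju_jh_j^2 .
\]
Here $J$ is determined by $C_0\beta\le u_J<2C_0\beta$, for a large universal constant $C_0$.
Sums over $j$ and $k$ below run from $2$ to $J$.
We will use that $\sum_{j,k}y_jy_k2^{-|j-k|/4}\lesssim\sum_jy_j^2$ for all real $y_j$.

\begin{lemma}\label{lem:dyadic}
Let $\rho=p/F+p/\Fb$. For all $t>0$,
\begin{equation}\label{eq:hazard}
D(t)\le\E\min\{1,t\rho(X)\}^2 .
\end{equation}
If $0<\beta\le\beta_0$, then either $P$ or its reflection satisfies $S\gtrsim\beta/\omega(\beta)^2$.
\end{lemma}

\begin{proof}
Let $x$ be interior to the support.
By Proposition~\ref{prop:basic}(a), $p(y)\le p(x)/F(x)$ for $y\ge x$, and
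\[
\frac{p(x+t)}{p(x)}\ge\frac{\Fb(x+t)}{\Fb(x)}\ge1-\frac{t\,p(x)}{F(x)\Fb(x)}=1-t\rho(x).
\]
By reflection, the same lower bound holds for $p(x-t)/p(x)$.
Substituting both into $2D(t)=\sum_\pm\int\big(\sqrt{p(x)}-\sqrt{p(x\pm t)}\big)_+^2dx$ gives \eqref{eq:hazard}.

Take $t=\omega(8u_J)\lesssim\omega(\beta)$, so that $D(t)=8u_J$.
After a reflection if necessary, \eqref{eq:hazard} gives $\E\min\{1,tp(X)/\Fb(X)\}^2\ge2u_J$.
Since $p/\Fb$ is nondecreasing, this expectation is at most $u_J+3t^2S$.
Hence $S\ge u_J/(3t^2)$.
\end{proof}

Our first theorem concerns Gaussian noise.

\begin{theorem}\label{thm:G}
For every log-concave $p$ and $1/n\le\beta\le\beta_0$,
\[
R_\G\asymp\beta+\frac{\omega(\beta)}{\sqrt{n\beta}} .
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Let $L=\omega(c\beta)\asymp\omega(\beta)$ and $Q=P*\gN(0,L^2)$.
For a small constant $c$, Lemma~\ref{lem:cost} gives $Q\in\gQ_\G$.
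With $Z\sim\gN(0,1)$, the density of $Q$ satisfies
\[
q(x)=\E\,p(x+LZ),\qquad q'(x)=\frac1{2L}\E\big[Z\,\big(p(x+LZ)-p(x-LZ)\big)\big].
\]
By the Cauchy--Schwarz inequality,
\[
q'(x)^2\le L^{-2}q(x)\,\E\Big[Z^2\big(\sqrt{p(x+LZ)}-\sqrt{p(x-LZ)}\big)^2\Big].
\]
Therefore, using Proposition~\ref{prop:basic}(c),
\[
H^2(Q,Q_t)\le\frac{t^2}8\int\frac{q'^2}{q}\le\frac{t^2}{4L^2}\E[Z^2D(2LZ)]\lesssim\frac{t^2\beta}{L^2}.
\]
Lemma~\ref{lem:lecam} gives $R_\G\gtrsim L/\sqrt{n\beta}$, and \eqref{eq:dec} supplies the term $\beta$.

\emph{Upper bound.}
Reflect the problem if necessary so that the bound on $S$ in Lemma~\ref{lem:dyadic} holds.
Let $\xi\sim\gN(b,v)$ be admissible.
Proposition~\ref{prop:basic}(e) implies $|e^{ibt}-1|\le8\beta$ for all $|t|\le1/2$, so $|b|\lesssim\beta$.
We next show that
\begin{equation}\label{eq:hv}
h_J\sqrt v\lesssim1,
\end{equation}
with a constant independent of $C_0$.
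If $\sqrt v\le|b|$, this follows from $h_J\le1/\beta$.
Otherwise $\Pr[\xi\ge\sqrt v]\ge c_1:=\Pr[Z\ge2]$, and so
\[
c_1\Fb(x_J-\sqrt v)\le\Pr[X+\xi>x_J]\le u_J+\beta\le2u_J .
\]
As $\beta_0$ is small, $F\ge1/2$ on $[x_J-\sqrt v,x_J]$.
Monotonicity of $p/F$ then gives $p\ge p(x_J)/2$ on that interval.
Hence $c_1\sqrt v\,p(x_J)/2\le2u_J$, which is \eqref{eq:hv}.

The estimator cancels the unknown variance exactly.
Put $a_j=h_j/8$ and
\[
\widehat K(a)=\log\frac{n^{-1}\sum_ie^{aY_i}}{M(a)},\qquad
\thetah=\sum_j\frac{u_jh_j^2}{S}\cdot\frac{4\widehat K(a_j)-\widehat K(2a_j)}{2a_j}.
\]
We have $\Fb(x)\le u_je^{-h_j(x-x_j)}$ for $x\ge x_j$, so these values of $M$ are finite.
Write $\widehat K(a)=a(\theta+b)+a^2v/2+\log(1+\Delta_a)$, where $\Delta_a=n^{-1}\sum_ie^{aY_i}/\E e^{aY_1}-1$.
Then
\begin{equation}\label{eq:err}
\thetah-\theta-b=\frac4S\sum_ju_jh_j\big[4\log(1+\Delta_{a_j})-\log(1+\Delta_{2a_j})\big].
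\end{equation}

Let $V=\Fb(X)$, which is uniform on $(0,1)$, and let $a\in\{a_j,2a_j\}$.
We use $M(a)\ge e^{ax}\Fb(x)$ at $x=\min\{X,x_j\}$.
Together with the tail bound above and $a\le h_j/4$, this gives
\[
e^{aX}/M(a)\le\min\{V^{-1},\,u_j^{-3/4}V^{-1/4}\}.
\]
If $a'\in\{a_k,2a_k\}$ and $j\le k$, integrating over $V$ gives $M(a+a')/(M(a)M(a'))\le6u_j^{-3/4}u_k^{-1/4}$.
The noise multiplies this ratio by $e^{aa'v}$, which is bounded by \eqref{eq:hv}.
Increasing functions of $Y_i$ are nonnegatively correlated, so
\[
0\le\E[\Delta_a\Delta_{a'}]\lesssim\frac{2^{-|j-k|/4}}{n\sqrt{u_ju_k}} .
\]

By Chebyshev's inequality, some $|\Delta_a|$ in \eqref{eq:err} exceeds $1/2$ with probability $O(1/(nu_J))=O(1/C_0)$.
We choose $C_0$ so that this is at most $1/8$.
Outside that event, $|\log(1+\Delta_a)-\Delta_a|\le\Delta_a^2$.
The part of \eqref{eq:err} that is linear in the $\Delta_a$ has second moment $O(1/(nS))$.
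The quadratic bound on the remainder has mean at most a constant times
\[
\frac{\sum_jh_j}{nS}\le\frac{\sqrt{2S/u_J}}{nS}\lesssim\frac1{\sqrt{nS}} .
\]
Thus $|\thetah-\theta|\lesssim\beta+(nS)^{-1/2}$ with probability at least $3/4$, and Lemma~\ref{lem:dyadic} completes the proof.
\end{proof}

The next theorem gives the largest error that any adversary with budget $\beta$ can cause.
Its upper bound follows Huber's idea of inverting a bounded monotone test \cite{huber}.

\begin{theorem}\label{thm:TV}
For every log-concave $p$ and $1/n\le\beta\le\beta_0$,
\[
R_\TV\asymp\beta+\frac{\omega(n\beta^2)}{n\beta}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Let $L=\omega(n\beta^2)$ and $w=c/(n\beta)$, with $c\le1/2$ small.
Let $A=\{p_L>2p\}$ and $m=P_L(A)-P(A)\lesssim D(L)$.
Consider the densities
\[
f=(1-wm)p+w(p_L-p)\ind_A,\qquad \tilde f=(1-w)p+wp_L .
\]
The first is within TV distance $wm$ of $p$.
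By Lemma~\ref{lem:cost}, the second is within $O(wD(L))$ of $p_{wL}$.
Both distances are $O(c\beta)$.
Moreover $\tilde f\ge p/2$ and $\tilde f-f=w(p_L-p)\ind_{A^c}+wmp$.
Since $(p_L-p)^2\lesssim p\,(\sqrt{p_L}-\sqrt p)^2$ on $A^c$, we get $H^2(f,\tilde f)\lesssim w^2D(L)\le c^2/n$.
Lemma~\ref{lem:lecam} gives $R_\TV\ge wL/2$, and \eqref{eq:dec} supplies the term $\beta$.

\emph{Upper bound.}
Now let $L=\omega(C_1n\beta^2)$ with $C_1$ large, and let $\psi=(p_L-p)/(p_L+p)$.
The set $\{p+p_L>0\}$ is an interval, because the support of $p$ has length at least $1$.
Extend $\psi$ by $-1$ to the left of this interval and by $1$ to the right.
Then $\psi$ is nondecreasing.
Put $g(y)=\E\psi(X+y)$ and
\[
\Gamma=g(L)-g(0)=\int\psi^2(p+p_L)\in[2D(L),4D(L)].
\]
For $0\le y\le L$, monotonicity gives $\E\psi^2(X+y)\le\E\psi^2(X)+\E\psi^2(X+L)=\Gamma$.
So for $Q\in\gQ_\TV$, the average of $\psi(Y_i-\theta+y)$ has mean within $2\beta$ of $g(y)$ and variance at most $(\Gamma+\beta)/n$.
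With probability at least $8/9$, it differs from $g(y)$ by less than
\[
\varepsilon=2\beta+3\sqrt{(\Gamma+\beta)/n}\le\big(2+3\sqrt{4C_1+1}\big)\beta .
\]

Recall that $D(L)=\min\{C_1n\beta^2,D(1/2)\}$.
For large $C_1$ and small $\beta_0$, the integer $N=\lfloor\Gamma/(2\varepsilon)\rfloor$ is therefore positive.
Let $t=L/N$.
Some $y\in[0,L-t]$ satisfies $g(y+t)-g(y)\ge2\varepsilon$.
Define
\[
\thetah=\sup\Big\{s:\ \frac1n\sum_i\psi(Y_i-s+y)\ge g(y)+\varepsilon\Big\}.
\]
The average is nonincreasing in $s$.
With probability at least $7/9$, the inequality holds at $s=\theta-t$ and fails at $s=\theta$.
In that case $|\thetah-\theta|\le t\lesssim L\beta/D(L)\lesssim\beta+\omega(n\beta^2)/(n\beta)$.
\end{proof}

\begin{remark}\label{rem:small}
Let $n\ge1/\beta_0$ and $0\le\beta\le1/n$.
Then all three errors are of order $\omega(1/n)$, by \eqref{eq:dec} and Theorem~\ref{thm:TV} at budget $1/n$.
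\end{remark}

We now turn to arbitrary independent noise.
The adversary would like to imitate a small shift by rare large jumps to the right.
Normally the right tail of the data reveals these jumps.
The next definition describes two situations in which it does not.
For $K\ge1$, call $L\in(0,1/2]$ a \emph{$K$-blind scale} if either
\begin{enumerate}
\item[(i)] $M(1/L)<\infty$, and $M(z)=0$ for some complex $z$ with $\re z=1/L$ and $|z|\le K/L$; or
\item[(ii)] $M(1/(2L))=\infty$, in which case we put $z=1/L$.
\end{enumerate}

\begin{theorem}\label{thm:zero}
If $L$ is a $K$-blind scale, then for all $n$ and $\beta$,
\[
R_\I\gtrsim\frac L{K^2}\min\Big\{1,\ \frac\beta{D(L)},\ \frac1{\sqrt{nD(L)}}\Big\}.
\]
In particular, if $1/n\le\beta\le\beta_0$ and some $K$-blind scale is within a factor $K'$ of $\omega(n\beta^2)$, then $R_\I\asymp R_\TV$, with constants depending only on $K$ and $K'$.
\end{theorem}

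\begin{proof}
Put $\lambda=1/L$ and
\begin{equation}\label{eq:r}
r(x)=z\int_0^\infty\big(p(x)-p(x-y)\big)e^{-zy}dy
=p(x)-ze^{-zx}\int_{-\infty}^xp(y)e^{zy}dy .
\end{equation}
The main step is to show that $r$ vanishes wherever $p$ does, and that
\begin{equation}\label{eq:key}
\int_{\{p>0\}}|r|^2/p\lesssim K^2D(L).
\end{equation}
In case (i), let $x_*$ maximize $p(x)e^{\lambda x/2}$.
In case (ii), this log-concave function has infinite integral and so is nondecreasing, and we put $x_*=\infty$.

For $x\le x_*$ and $y\ge0$, we have $p(x-y)\le e^{\lambda y/2}p(x)$.
Hence
\[
|p(x)-p(x-y)|\le2e^{\lambda y/4}\sqrt{p(x)}\,\big|\sqrt{p(x)}-\sqrt{p(x-y)}\big| .
\]
The first formula in \eqref{eq:r}, Minkowski's inequality and Proposition~\ref{prop:basic}(c) give
\[
\Big(\int_{-\infty}^{x_*}|r|^2/p\Big)^{1/2}\le2|z|\int_0^\infty e^{-3\lambda y/4}\sqrt{2D(y)}\,dy\lesssim K\sqrt{D(L)} .
\]

Now let $x=x_*+d$ with $d>0$, so that we are in case (i).
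Put $f(y)=p(y)e^{\lambda y}$.
We claim that
\[
\Big|\int_{-\infty}^xp(y)e^{zy}dy\Big|\le\min\Big\{\int_{-\infty}^xf,\ \int_x^\infty f\Big\}\le e\,(d+2L)f(x).
\]
The first inequality holds because $M(z)=0$.
For the second, note that $f(y)\le f(x_*)e^{-\lambda(x_*-y)/2}$ for $y\le x_*$.
If $f\le ef(x)$ on $[x_*,x]$, this bounds the left integral as claimed.
Otherwise log-concavity gives $f(x+t)\le f(x)e^{-t/d}$ for $t\ge0$, which bounds the right integral.
The second formula in \eqref{eq:r} now yields $|r(x)|\lesssim K(1+\lambda d)\,p(x)$.

For $x\ge x_*$ and $t\ge0$, we have $p(x+t)\le e^{-\lambda t/2}p(x)$.
This implies $\Fb(x_*+t)\le e^{-\lambda t/2}\Fb(x_*)$.
With $t=L$ it also implies $\Fb(x_*)\lesssim D(L)$.
Thus $\int_{x_*}^\infty|r|^2/p\lesssim K^2\Fb(x_*)\lesssim K^2D(L)$, which proves \eqref{eq:key}.
The pointwise bounds in the two ranges show that $r=0$ wherever $p=0$.

We now construct the noise.
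For $0\le w\le1/4$, define measures on $[0,\infty)$ by
\[
\sigma=\re\Big[\frac z{|z|}\big(\delta_0-ze^{-zy}dy\big)\Big],\qquad
\nu_\pm=(1-w)\delta_0+w\lambda e^{-\lambda y}dy\pm\frac wK\,\sigma .
\]
The signed measure $\sigma$ has total mass $0$ and first moment $-1/|z|$.
Since $|z|\le K\lambda$, each $\nu_\pm$ is a probability measure.
It has an atom of mass at least $1/2$ at $0$, and a density at most $2w\lambda e^{-\lambda y}$ on $(0,\infty)$.
The means $m_\pm$ of $\nu_\pm$ differ by $2w/(K|z|)\ge2wL/K^2$.

Under the hypothesis $\theta=m_\pm$, let the noise $\xi$ be a draw from $\nu_\pm$ minus $m_\pm$.
It is centered, with $\E|\xi|\le4wL$ and $\E\xi^2\le4wL^2$.
By Lemma~\ref{lem:cost}, it spends a budget $O(wD(L))$.
The observations have law $P*\nu_\pm$.
These two laws have densities at least $p/2$, which differ by at most $2w|r|/K$.
By \eqref{eq:key}, their squared Hellinger distance is $O(w^2D(L))$.
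Taking $w=c\min\{1,\beta/D(L),(nD(L))^{-1/2}\}$ with $c$ small, Lemma~\ref{lem:lecam} proves the first claim.

For the second claim, if $n\beta^2\ge D(1/2)$, then $R_\TV\lesssim\beta\lesssim R_\I$.
Otherwise Proposition~\ref{prop:basic}(b,c) gives $D(L)\asymp n\beta^2$, with constants depending on $K'$.
The first claim and \eqref{eq:dec} then match Theorem~\ref{thm:TV}.
\end{proof}

Some condition such as blindness is needed, as the next theorem shows.
Its estimator inverts a convolution by a resolvent, a device used for one-sided deconvolution in \cite{vejz}.

\begin{theorem}\label{thm:concave}
If $p$ is even and concave on its support, and $1/n\le\beta\le\beta_0$, then $R_\I\asymp R_\G$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:G} and Lemma~\ref{lem:dyadic}, it suffices to show $R_\I\lesssim\beta+(nS)^{-1/2}$.
The support is $[-\tau,\tau]$ with $1/2\le\tau\le1$.
Let $\kappa(y)=p(\tau-y)$ for $y\le\tau$ and $\kappa(y)=1$ for $y>\tau$.
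By Proposition~\ref{prop:resolvent} in Appendix~\ref{app}, there is a positive measure $U$ on $[0,\infty)$ with
\begin{equation}\label{eq:res}
\int\kappa(y-x)\,U(dx)=y_+\qquad\text{for all }y\in\R .
\end{equation}
Taking $y=4$ gives $U([0,3])\le4$.
Subtracting \eqref{eq:res} at $y$ from \eqref{eq:res} at $y+3\ell$, and using that $\kappa$ is nondecreasing, gives $\kappa(\ell)\,U((y,y+2\ell])\le3\ell$.

Let $\ell_j=\tau-x_j$ and
\[
\phi_j(x)=\frac{U\big((x-\tau-\ell_j,\ x-\tau+\ell_j]\big)}{2\ell_j}\,\ind\{x\le2\}.
\]
Then $0\le\phi_j(x)\le\frac3{2p(x_j)}\ind\{x\ge x_j\}$ and $\int\phi_j\le4$.
Since $p\le1$, we have $x_j\ge1/4$ for $j\ge2$.
So if $|y|\le1/4$ and $x\ge x_j$, then $p(x-y)=\kappa(\tau+y-x)$, and this vanishes for $x>2$.
By \eqref{eq:res},
\[
\E\phi_j(X+y)=\E(y-W_j)_+\qquad\text{for }|y|\le1/4,
\]
where $W_j$ is uniform on $[-\ell_j,\ell_j]$.
Define
\[
\psi(x)=\sum_j\frac{u_jh_j^2}S\big(\phi_j(x)-\phi_j(-x)\big),\qquad g(y)=\E\psi(X+y).
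\]
By the symmetry of $X$ and $W_j$, we have $g(y)=y$ for $|y|\le1/4$.
Also $|g|\le4$ everywhere, and $|\psi(x)|\lesssim S^{-1}\sum_jh_j\ind\{|x|\ge x_j\}$.

Let $\xi$ be any admissible noise, and let $|s|\le\ell_J$.
Concavity gives $u_J\ge\ell_J^2/2$, so $|s|\le1/8$ when $\beta_0$ is small.
Averaging the real part in Proposition~\ref{prop:basic}(e) over $t\in[0,1/2]$ gives $\E\min\{\xi^2,1\}\lesssim\beta$.
The imaginary part gives $|\E\sin(\xi/2)|\le4\beta$.
Since $|g(s+\xi)-s-2\sin(\xi/2)|\lesssim\min\{\xi^2,1\}$, we obtain
\begin{equation}\label{eq:bias}
|\E\psi(X+\xi+s)-s|\lesssim\beta .
\end{equation}
Concavity also gives $\kappa(2y)\le2\kappa(y)$, so $\Fb(\tau-2\ell_j)\le4u_j$.
Hence $\Pr[|X+\xi+s|\ge x_j]\le8u_j+\beta\le9u_j$, and
\begin{equation}\label{eq:var}
\E\psi^2(X+\xi+s)\lesssim S^{-2}\sum_{j,k}h_jh_k\sqrt{u_ju_k}\,2^{-|j-k|/2}\lesssim1/S .
\end{equation}

It remains to find a preliminary estimate within $\ell_J$ of $\theta$.
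Let $\hat x$ be the $\lceil mu_J\rceil$-th largest of the first $m=\lfloor n/2\rfloor$ observations, and put $\tilde\theta=\hat x-x_J$.
An observation exceeds $\theta+x_{J+1}$ with probability at most $u_J/2+\beta$.
It exceeds $\theta+x_{J-1}$ with probability at least $2u_J-\beta$.
Since $u_J\ge C_0\beta\ge C_0/n$ and $C_0$ is large, Chebyshev's inequality gives $\hat x-\theta\in[x_{J-1},x_{J+1}]$ with probability at least $7/8$.
Then $|\tilde\theta-\theta|\le\ell_J$, because $x_J-x_{J-1}\le u_J/p(x_J)\le\ell_J$.
Finally, let
\[
\thetah=\tilde\theta+\frac1{n-m}\sum_{i>m}\psi(Y_i-\tilde\theta).
\]
Apply \eqref{eq:bias} and \eqref{eq:var} conditionally on $s=\theta-\tilde\theta$.
By Chebyshev's inequality, $|\thetah-\theta|\lesssim\beta+(nS)^{-1/2}$ with overall probability at least $3/4$.
\end{proof}

\section{Applications}

We now apply the theorems to three fixed densities with the same Hellinger modulus up to constants.
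Fix $a\in(1,2)$ and let $1/n\le\beta\le\beta_0$.
Constants in this section may depend on $a$, and they absorb the rescaling to $\max p=1$.
Define
\[
r_1=\beta+\beta^{1/a-1/2}\,n^{-1/2},\qquad r_2=\beta+\beta^{2/a-1}\,n^{1/a-1}.
\]
Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\caption{Minimax errors up to constants. The decoupled bound is $n^{-1/a}+\beta$ in all nine cases.}
\label{tab}
\medskip
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Density}&\textbf{Gaussian noise}&\textbf{Independent noise}&\textbf{TV ball}\\
\midrule
Gamma (Lemma~\ref{lem:classical})&$r_1$&$r_2$&$r_2$\\
Symmetric beta (Lemma~\ref{lem:classical})&$r_1$&$r_1$&$r_2$\\
Perturbed beta (Lemma~\ref{lem:example})&$r_1$&$r_2$&$r_2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Classical densities}

\begin{lemma}[Gamma and beta densities]\label{lem:classical}
For $p(x)\propto x^{a-1}e^{-x}$ on $(0,\infty)$, we have $R_\G\asymp r_1$ and $R_\I\asymp R_\TV\asymp r_2$.
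For $p(x)\propto(1-x^2)^{a-1}$ on $(-1,1)$, we have $R_\G\asymp R_\I\asymp r_1$ and $R_\TV\asymp r_2$.
\end{lemma}

\begin{proof}
For small $t$, the mass of $P$ outside the support of $P_t$ is of order $t^a$, so $D(t)\gtrsim t^a$.
At distance $y$ from the boundary of the support, $\rho\lesssim1+1/y$.
Since $a<2$, \eqref{eq:hazard} gives $D(t)\lesssim t^a$.
Thus $\omega(u)\asymp\min\{u,1\}^{1/a}$, and Theorems~\ref{thm:G} and~\ref{thm:TV} give $R_\G$ and $R_\TV$.
For the gamma density every small scale is $1$-blind by (ii), so Theorem~\ref{thm:zero} applies.
The beta density is concave, so Theorem~\ref{thm:concave} applies.
\end{proof}

\subsection{A symmetric density for which Gaussian noise is not the worst}

\begin{lemma}[Perturbed beta density]\label{lem:example}
There is an even log-concave density $p$ supported on $[-1,1]$, with $p(x)\asymp(1-x^2)^{a-1}$, for which $R_\G\asymp r_1$ and $R_\I\asymp R_\TV\asymp r_2$.
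\end{lemma}

\begin{proof}
Let $\Lambda$ be a large constant depending on $a$.
Let $\varphi$ be the piecewise linear interpolation of $(a-1)\log y$ at the points $\Lambda^k$, $k\in\mathbb Z$.
It is concave and increasing, and it is within $(a-1)\log\Lambda$ of $(a-1)\log y$.
So $p(x)\propto e^{\varphi(1-|x|)}$ is even, log-concave and comparable to the beta density.
The computation of $\omega$, $R_\G$ and $R_\TV$ in Lemma~\ref{lem:classical} applies unchanged.

We show that $M$ has a zero at every scale.
Put $T=(a-1)\log\Lambda/(1-1/\Lambda)$.
For $j\ge1$, the slope of $\varphi$ is $T\Lambda^j$ on $[\Lambda^{-j-1},\Lambda^{-j}]$, and it is at most $T\Lambda^{j-1}$ to the right of that interval.
Hence a constant multiple $f_j$ of $w\mapsto p(1-\Lambda^{-j}w)e^{-Tw}$ satisfies
\[
f_j\le1\text{ on }[0,1/\Lambda],\qquad f_j=1\text{ on }[1/\Lambda,1],\qquad f_j(w)\le\Lambda^{-(a-1)(w-1)}\text{ for }w\ge1 .
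\]
Substituting $x=1-\Lambda^{-j}w$ shows that $M(\Lambda^j(T+\zeta))$ equals $\int_0^\infty f_j(w)e^{-\zeta w}dw$ times a nonvanishing factor.
As $\Lambda\to\infty$, this integral tends to $(1-e^{-\zeta})/\zeta$, uniformly in $j$ and on the disc $|\zeta-2\pi i|\le1$.
The limit vanishes at the center of the disc and nowhere on its boundary.

By Rouch\'e's theorem, for one fixed large $\Lambda$ and all $j\ge1$, the function $M$ has a zero $z_j=\Lambda^j(T+\zeta_j)$ with $|\zeta_j-2\pi i|<1$.
Since $T$ is large, $|z_j|\le2\re z_j$.
Thus every number in $(0,1/2]$ is within a constant factor of a $2$-blind scale, and Theorem~\ref{thm:zero} gives $R_\I\asymp R_\TV$.
\end{proof}

For example, take $a=3/2$ and $\beta=n^{-2/3}$.
The decoupled bound is $n^{-12/18}$.
Under independent noise, the semicircle density has minimax error of order $n^{-11/18}$, and its perturbation has minimax error of order $n^{-10/18}$.

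\section{Discussion}

We can now say exactly how far \eqref{eq:dec} can be improved.

\begin{corollary}\label{cor:gap}
Let $n\ge\beta_0^{-3/2}$.
With suprema over all log-concave $p$ and all $\beta\in[0,\beta_0]$,
\[
\sup\frac{R_\G}{\omega(1/n)+\beta}\asymp n^{1/6},\qquad
\sup\frac{R_\I}{\omega(1/n)+\beta}\asymp\sup\frac{R_\TV}{\omega(1/n)+\beta}\asymp n^{1/4}.
\]
\end{corollary}

\begin{proof}
By Remark~\ref{rem:small} we may assume $\beta\ge1/n$.
Proposition~\ref{prop:basic}(d) gives
\[
\frac{\omega(\beta)}{\sqrt{n\beta}}\lesssim\min\Big\{\sqrt{n\beta}\,\omega(1/n),\frac1{\sqrt n}\Big\},\qquad
\frac{\omega(n\beta^2)}{n\beta}\lesssim\min\Big\{n\beta\,\omega(1/n),\frac1{\sqrt n}\Big\}.
\]
The upper bounds follow from Theorems~\ref{thm:G} and~\ref{thm:TV}, because
\[
\min\{\sqrt{n\beta},1/(\beta\sqrt n)\}\le n^{1/6}\quad\text{and}\quad\min\{n\beta,1/(\beta\sqrt n)\}\le n^{1/4}.
\]

For the lower bounds, let $0<\eta<1$ and $p(x)\propto e^{-|x|}\ind\{x\ge\log\eta\}$.
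Rescaling by a factor between $1/2$ and $1$ gives $\max p=1$.
For $0<t\le1/2$, the mass of $P$ outside the support of $P_t$ is of order $\eta t$, and $|\log(p_t/p)|\le2t$ on the common support.
Together with $D(t)\gtrsim t^2$, this gives $D(t)\asymp\eta t+t^2$.
Hence $\omega(u)\asymp\min\{u/\eta,\sqrt u\}$ for $u\le1$.

If $\eta=n^{-1/3}$ and $\beta=n^{-2/3}$, then $\omega(1/n)+\beta\asymp n^{-2/3}$, while $R_\G\asymp n^{-1/2}$.
If $\eta=n^{-1/4}$ and $\beta=n^{-3/4}$, then $\omega(1/n)+\beta\asymp n^{-3/4}$, while $R_\TV\asymp n^{-1/2}$.
Finally $M(s)=\infty$ for $s\ge2$, so every $L\le1/4$ is $1$-blind, and $R_\I\asymp R_\TV$ by Theorem~\ref{thm:zero}.
\end{proof}

In these examples, almost all the information comes from a small jump at the edge of the support.
The adversary spends its budget on hiding that jump, which returns the learner to the rate $n^{-1/2}$.

Our budget applies to each observation, as in the statement of \cite[Theorem~2]{xbh}.
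Remark~2 of that paper bounds the additional testing error by $2\beta$, but this requires the budget to hold for the product laws.
With a budget per observation, $P_{-\beta}$ and $P_\beta$ can both be moved to $P$.
For large $n$, this raises the sum of the two testing errors from nearly $0$ to $1$.

\section{Concluding Remarks}

For log-concave location families on the line, the Hellinger modulus determines the minimax error under Gaussian noise and under an unrestricted adversary.
It does not determine the error under arbitrary independent noise.
For that adversary we found the rate for symmetric concave densities and for densities with blind scales throughout, but not for every log-concave density.
A general formula, perhaps in terms of $\omega$ and the zeros of $M$, remains open.
So does the largest gap over the decoupled bound in higher dimensions.

\appendix
\section{Propositions}\label{app}

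This appendix contains the standard facts used above.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(a) Both $F$ and $\Fb$ are log-concave \cite{bb}, which gives the monotonicity.
Since $p(x_0)=1$, it follows that $p\ge\Fb$ to the right of $x_0$ and $p\ge F$ to the left.
In particular, $\Pr[|X-x_0|>t]\le e^{-t}$.

(b) The affinity $1-D(t)=\int\sqrt{p\,p_t}$ is even.
It is log-concave by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave.
Hence it is nonincreasing on $[0,\infty)$.
The function $p$ has total variation $2$, so $\TV(P,P_t)\le|t|$.
The inequality $H^2\le\TV$ holds for any two laws.

(c) For $t\le L$, log-concavity of $1-D$ and $D(L)\le1/2$ give
\[
D(t)\le-\log(1-D(t))\le-(t/L)\log(1-D(L))\le2(t/L)D(L).
\]
For $t\ge L$, the triangle inequality for $H$ gives $D(t)\le\lceil t/L\rceil^2D(L)$.
The tail bound in (a) gives $\TV(P,P_4)\ge1-2e^{-2}$, so $D(4)\gtrsim1$.
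Taking $t=4$ yields $D(L)\gtrsim L^2$.

(d) The first two bounds follow from $D(t)\le t$ and $D(L)\gtrsim L^2$.
The third is trivial if $\omega(u)=1/2$.
Otherwise $u=D(\omega(u))\le2u'\omega(u)/\omega(u')$ by (c).

(e) We have $|\E e^{itX}|\,|\E e^{it\xi}-1|\le2\beta$, and $|\E e^{itX}|\ge1-|t|\,\E|X-x_0|\ge1/2$.
\end{proof}

\begin{proposition}\label{prop:resolvent}
Let $\kappa\ge0$ vanish on $(-\infty,0)$ and be continuous, concave and nondecreasing on $[0,\infty)$, with $\kappa(y)=1$ for large $y$.
Then some positive measure $U$ on $[0,\infty)$ satisfies \eqref{eq:res}.
\end{proposition}

\begin{proof}
Let $\Pi$ be the measure on $(0,\infty)$ whose tail $\Pi((y,\infty))$ is the right derivative of $\kappa$ at $y$.
Then $\int y\,\Pi(dy)\le1$, and
\[
\Phi(s):=s^2\int_0^\infty e^{-sy}\kappa(y)\,dy=\kappa(0)s+\int(1-e^{-sy})\,\Pi(dy).
\]
So $\Phi$ is a nonzero Bernstein function.
The reciprocal of such a function is the Laplace transform of a positive measure $U$ on $[0,\infty)$ \cite[Chs.~1 and~3]{ssv}.
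Both sides of \eqref{eq:res} vanish for $y<0$, are right-continuous, and have Laplace transform $s^{-2}$.
Hence they are equal.
\end{proof}

\end{document}
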